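\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}_T}
\newcommand{\rms}{\operatorname{rms}}

\title{FedLevelWeight: Buffered Asynchronous Federated Learning with the Optimal Error Floor via Water-Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buffered Asynchronous Federated Learning (AFL) moves the global model by a convex combination of the latest client updates. Fast clients fill most of the buffer, so the model drifts toward their data. FedStaleWeight (Ma, Tu, Chen and Janapa Reddi, 2024) counters this by reweighting, but its convergence bound assumes uniformly sampled buffers and contains an error floor that no step size removes. We determine the best possible floor. For every arrival schedule with bounded staleness it equals $\sigma_g^2\chi_*^2$, where $\sigma_g^2$ bounds the data heterogeneity and $\chi_*^2$ is a chi-square imbalance of the schedule. An online rule, FedLevelWeight, attains this value in the smooth, non-convex setting without knowing client speeds or storing past gradients. No deterministic rule that forms convex combinations does better, even if it reads the updates and knows all future arrivals. For i.i.d.\ buffers the lower bound also covers randomized rules. For independent uniform buffers of size $b\ge2$ and $Q$ local steps, the floor disappears and the error after $T$ aggregations is $O(\sigma_\ell/\sqrt{bQT}+T^{-2/3})$, where $\sigma_\ell^2$ is the gradient noise. The leading term is free of heterogeneity and is minimax optimal. For clients of unequal speeds, we find the exact buffer size at which the floor vanishes and prove that the optimal allocation of influence is group strategy-proof against throttling.
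\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

In buffered AFL \cite{fedbuff}, the server collects $b$ client updates, combines them, and publishes a new model. It never waits for a particular client. This is efficient, but a client's influence on the model then grows with its speed, and the model fits the wrong objective.

Ma et al.\ \cite{ma} correct this by changing the aggregation weights. They keep the weights in each buffer nonnegative with sum one, so that the aggregate is never longer than the longest update. We call such rules \emph{normalized}. Their rule, FedStaleWeight, favors clients with high average staleness. Their main theorem assumes uniformly sampled buffers, staleness at most $\tau$, and squared gradient norms at most $G$. It bounds the average squared gradient norm by a term of order $1/T$, two terms that shrink with the step size, and a constant $4b^2U(\tau)G$. Their definition of $U$ gives
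\[
4b^2U(\tau)G\ \ge\ 4\Big(\frac{(b-1)\tau}{\tau+1}\Big)^2G\ \ge\ (b-1)^2G\qquad\text{for }\tau\ge1 .
\]
For $b\ge2$ this constant is therefore no smaller than the trivial bound $G$. Uniform sampling also excludes the unequal participation that reweighting is meant to correct.

Some floor is real. If a third of the clients are present in only a tenth of the buffers, no normalized rule can give them a third of the weight. Three questions follow:
\begin{itemize}[leftmargin=1em]
\item \emph{Accuracy:} What is the smallest floor on a given arrival schedule, and can an online rule reach it?
\item \emph{Rate:} When that floor is zero, how fast can a normalized rule converge?
\item \emph{Incentives:} Does the most accurate rule reward clients who slow down on purpose?
\end{itemize}

\subsection{Our Contribution}

Our rule records how much weight each client has actually received after normalization. It then pours each new unit of weight on the buffered clients who are furthest behind. We prove the following.
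\begin{enumerate}[leftmargin=2em]
\item We replace the floor of \cite{ma} by $\sigma_g^2\chi_*^2$. The guarantee holds on every schedule with bounded staleness, with no sampling model and no bound on gradients (Theorem~\ref{thm:upper}).
\item This floor is optimal among deterministic normalized rules on every such schedule, including its constant. For i.i.d.\ buffers it is optimal among all normalized rules (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}).
\item On three classes of schedules with zero floor, heterogeneity enters only at order $T^{-2/3}$ (Theorem~\ref{thm:fast}). The known rates for FedBuff \cite{ca2fl} and FedRAW \cite{fedraw} pay for it at order $T^{-1/2}$. Under uniform sampling, our leading term is optimal among all stochastic first-order methods.
\item For unequal speeds we compute the optimal floor and the buffer size at which it vanishes. FedStaleWeight has a positive floor at every buffer size (Proposition~\ref{prop:welfare} and Theorem~\ref{thm:lower}). No coalition profits from throttling under the optimal allocation (Proposition~\ref{prop:gsp}).
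\end{enumerate}

\section{Related Work}

{\bf Normalized aggregation.} These are the closest results.
\begin{itemize}[leftmargin=1em]
\item \emph{FedBuff:} Nguyen et al.\ (2022) use equal weights \cite{fedbuff}. Later analyses remove the gradient bound \cite{toghani,ca2fl}. They keep uniform participation, and their leading terms contain $\sigma_g$.
\item \emph{FedAVOT:} Rahimi and Kalogerias (2025) observe that exactly fair normalized weights exist if and only if Hall-type inequalities hold \cite{fedavot}. They prove an $O(T^{-1/2})$ rate for convex losses and synchronous i.i.d.\ rounds whose law is known and satisfies these inequalities. They leave the analysis of the infeasible case and of non-convex losses to later work. We treat both, with stale updates and an unknown, arbitrary schedule. Our buffer-size threshold is their feasibility condition evaluated in a model of client speeds.
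\item \emph{FedRAW:} Bajpai et al.\ (2026) normalize fixed scores within the buffer \cite{fedraw}. Their guarantee concerns the resulting reweighted objective, under stationary participation.
\item \emph{Bias of given weights:} Wang et al.\ (2020) bound the error of a mismatched objective through a chi-square divergence \cite{fednova}. Wang and Ji (2022) measure participation over time windows \cite{wangji22}, and Morishita (2026) studies the floor caused by inexact weights \cite{morishita}. We use the first two ideas, and ask for the optimum over all normalized rules.
\end{itemize}

{\bf Aggregation without normalization.} These methods avoid a floor by leaving the class studied in \cite{ma}. Theorem~\ref{thm:lower} does not apply to them.
\begin{itemize}[leftmargin=1em]
\item \emph{FedAU, Rescaled ASGD:} Wang and Ji (2024) and Mahran et al.\ (2026) scale up the steps of rare or slow clients \cite{fedau,rescaled}. The latter also obtain a leading term free of heterogeneity, for fixed computation times that divide one another.
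\item \emph{CA$^2$FL, DuDe-ASGD, Ringleader ASGD:} These keep a model-sized vector for every client \cite{ca2fl,dude,ringleader}. The last two need no heterogeneity bound.
\end{itemize}

{\bf Scheduling and fair division.} Several of our tools come from elsewhere.
\begin{itemize}[leftmargin=1em]
\item \emph{Queueing:} Our rule is a regularized, discounted form of serving the longest connected queue \cite{te}. Lemma~\ref{lem:regret} and its use on blocks follow Neely's drift-plus-penalty and lookahead arguments \cite{neely}. Ribero et al.\ (2023) adapt client selection online to achievable participation rates \cite{f3ast}.
\item \emph{Load balancing:} The separation argument for Theorem~\ref{thm:fast}(c) adapts arguments for the carpool problem \cite{ajtai} and for adversarial load balancing \cite{akk}.
\item \emph{Egalitarian allocation:} Our optimal influence vector is Fujishige's lexicographically optimal base \cite{fujishige}; see also \cite{duttaray}. Egalitarian rules are known to be group strategy-proof in matching and rationing problems \cite{bm,cs}. Throttling changes the law of the whole buffer, so we give a direct proof for our setting.
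\end{itemize}

\section{Preliminaries}

\subsection{Asynchronous FL Setting}

There are $n\ge2$ clients, and the objective is $f=\frac1n\sum_{i=1}^nF_i$. A \emph{schedule} specifies, for each step $t\ge0$ and slot $j\in[b]$, a client $i_{tj}$ and a staleness $\tau_{tj}\in\{0,\dots,t\}$. A client may fill several slots. We write $B_t$ for the set of clients in buffer $t$. The schedule is either fixed, or random and independent of the gradient samples.

The update in slot $(t,j)$ comes from $Q$ local steps with stochastic gradients $g_i$:
\[
y_{tj0}=w_{t-\tau_{tj}},\qquad y_{tj,q+1}=y_{tjq}-\eta_\ell^{(q)}g_{i_{tj}}(y_{tjq}),\qquad \Delta_{tj}=y_{tjQ}-y_{tj0}.
\]
A normalized rule picks $\alpha_t$ in the probability simplex $\mathcal S\subset\mathbb R^b$ and sets
\begin{equation}\label{eq:update}
w_{t+1}=w_t+\eta_g\sum_{j=1}^b\alpha_{tj}\Delta_{tj}.
\end{equation}
All step sizes are positive, and $\|\cdot\|$ is the Euclidean norm. We write
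\[
\Err=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(w_t)\|^2,\qquad D=f(w_0)-\inf f<\infty .
\]

\subsection{Defining the Imbalance of a Schedule}

Weights $\beta\in\mathcal S$ in buffer $t$ give the clients the \emph{influence} $a_t(\beta)=\sum_j\beta_j\mathbf e_{i_{tj}}\in\mathbb R^n$, where $\mathbf e_i$ is the $i$th unit vector. We abbreviate $a_t=a_t(\alpha_t)$. The fair influence is $u=(1/n,\dots,1/n)$. For a vector $z$ and a set $S$, let $z(S)=\sum_{i\in S}z_i$.

For an interval $I$ of steps, define
\[
\chi(I)^2=\min_{\beta_t\in\mathcal S,\ t\in I}\ n\Big\|\frac1{|I|}\sum_{t\in I}a_t(\beta_t)-u\Big\|^2 .
\]
This is the least chi-square divergence from $u$ that can be reached on $I$ with hindsight. Cut $\{0,\dots,T-1\}$ into consecutive blocks of length $W$, the last possibly shorter, and put
\[
\chi_{W,T}^2=\frac1T\sum_{\text{blocks }I}|I|\,\chi(I)^2,\qquad \chi_*=\inf_{W\ge1}\ \limsup_{T\to\infty}\chi_{W,T}.
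\]
We call $\chi_*$ the \emph{imbalance} of the schedule.

We say the buffers are \emph{i.i.d.}\ if the tuples $(i_{t1},\dots,i_{tb})$ are. The achievable mean influences then form the polytope
\[
\mathcal P=\sum_B\Pr[B_0=B]\ \mathrm{conv}\{\mathbf e_i:i\in B\}.
\]
Let $\pi^*$ be its nearest point to $u$. Almost surely,
\begin{equation}\label{eq:iid}
\chi_*^2=n\|\pi^*-u\|^2 .
\end{equation}
Indeed, the right side is a continuous convex function of the law of $B_0$, and $\chi(I)^2$ is its value at the empirical law on $I$. By the law of large numbers, $\chi_{W,T}^2\to\E\chi([0,W))^2$. This limit is at least $n\|\pi^*-u\|^2$ by Jensen's inequality, and tends to it as $W\to\infty$.

\section{Algorithm}

\subsection{Solving the Welfare Problem under Normalization}

Suppose client $i$ has speed $r_i>0$, and each slot independently belongs to $i$ with probability $p_i=r_i/\sum_kr_k$. We call this \emph{proportional arrival}. Exponential computation times produce it exactly. With exact mean staleness, the weights derived in \cite[Section 4.2]{ma} are proportional to $1/p_i$ within each buffer. This is what we mean by FedStaleWeight below.

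\begin{proposition}\label{prop:welfare}
Assume proportional arrival with $p_1\le\dots\le p_n$, and let $P_k=p_1+\dots+p_k$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The partial sums $\pi^*_1+\dots+\pi^*_k$ form the greatest convex minorant of $k\mapsto1-(1-P_k)^b$ on $\{0,\dots,n\}$. Hence $\chi_*=0$ if and only if
\[
b\ \ge\ b_*:=\max_{1\le k<n}\frac{\log(1-k/n)}{\log(1-P_k)} .
\]
\item The vector $\pi^*$ also minimizes the welfare loss $\|\pi-u\|_1$ of \cite{ma} over $\mathcal P$.
\item Unless all speeds are equal, the mean influence of FedStaleWeight differs from $u$ for every $b$.
\end{enumerate}
\end{proposition}

\begin{proof}
A buffer contained in $S$ must give all its weight to $S$. Also, $\pi^*$ minimizes $\langle\pi^*,\cdot\rangle$ over $\mathcal P$, by the optimality condition for a projection. So in any representation of $\pi^*$, each buffer of positive probability gives weight only to its members with the smallest $\pi^*_i$. These two facts give
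\begin{equation}\label{eq:tight}
\pi(S)\ge p(S)^b\ \text{ for all }\pi\in\mathcal P\text{ and all }S,\qquad \pi^*(S)=p(S)^b\ \text{ for }S=\{i:\pi_i^*>s\},\ s\in\mathbb R .
\end{equation}

(a) Suppose $p_i\le p_j$ but $\pi_i^*>\pi_j^*$. Take $S=\{k:\pi^*_k>\pi^*_j\}$ and replace $i$ by $j$ to get $S'$. Then $\pi^*(S')<\pi^*(S)=p(S)^b\le p(S')^b$, contradicting \eqref{eq:tight}. So $\pi^*$ is nondecreasing and its partial sums are convex. By \eqref{eq:tight} they are at most $1-(1-P_k)^b$, with equality at both ends and at every change of slope. This identifies the greatest convex minorant. It is linear exactly when $1-(1-P_k)^b\ge k/n$ for all $k$.

(b) For $S=\{i:\pi_i^*>1/n\}$, we have $\frac12\|\pi-u\|_1\ge\pi(S)-u(S)\ge\pi^*(S)-u(S)=\frac12\|\pi^*-u\|_1$.

(c) Let $Y$ be the sum of $1/p_k$ over the clients $k$ in $b-1$ independent slots. The mean influence of client $i$ is $b\,\E[(1/p_i+Y)^{-1}]$, which is strictly increasing in $p_i$.
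\end{proof}

\subsection{Strategy-Proofness}

As in \cite{ma}, a client's utility is its mean influence, and it may lower its speed but not raise it. The argument there concerns one deviating client in a large pool. The next result covers every coalition and every $n$.

\begin{proposition}\label{prop:gsp}
Under proportional arrival, let $\pi$ and $\pi'$ be the optimal influence vectors for speeds $r$ and $r'$, where $0\le r'\le r$ and $r'\neq0$. If $\pi'\ne\pi$, then some client with $r_i'<r_i$ has $\pi_i'<\pi_i$.
\end{proposition}

\begin{proof}
The proof of \eqref{eq:tight} allows zero speeds, so \eqref{eq:tight} holds for both profiles. Call $i$ a loser if $\pi'_i<\pi_i$. Losers exist. Suppose that none of them throttled. Then $p_i'\ge p_i$ for every loser.

Let $s$ be the largest value of $\pi_i'$ among losers, and put
\[
Z'=\{i:\pi_i'>s\},\qquad Z=\{i:\pi_i>s\},\qquad S=Z\setminus Z'.
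\]
Then $S$ is a nonempty set of losers, while $Z'$ contains none. By \eqref{eq:tight}, $p'(Z')^b=\pi'(Z')\ge\pi(Z')\ge p(Z')^b$. Thus $p'(Z')\ge p(Z\cap Z')$, and also $p'(S)\ge p(S)$. The function $(x+y)^b-x^b$ is nondecreasing in $x,y\ge0$. Using \eqref{eq:tight} at both ends,
\begin{align*}
\pi'(S)&\ge\big(p'(Z')+p'(S)\big)^b-p'(Z')^b\\
&\ge\big(p(Z\cap Z')+p(S)\big)^b-p(Z\cap Z')^b\ \ge\ \pi(Z)-\pi(Z\cap Z')=\pi(S).
\end{align*}
This is impossible for a nonempty set of losers.
\end{proof}

\subsection{The Online Algorithm}

The server does not know the arrival law, and there may be none. It keeps a \emph{ledger} $x_t\in\mathbb R^n$ of discounted excess influence. For a discount $\lambda\in(0,1]$,
\begin{equation}\label{eq:ledger}
x_0=0,\qquad x_{t+1}=\frac{x_t+a_t-u}{1+\lambda}.
\end{equation}
For a parameter $\kappa>0$, FedLevelWeight chooses
\begin{equation}\label{eq:rule}
\alpha_t=\operatorname*{arg\,min}_{\beta\in\mathcal S}\ 2\langle x_t,a_t(\beta)\rangle+\kappa\|\beta\|^2,\qquad\text{that is,}\qquad \alpha_{tj}=\frac{(\Lambda_t-x_{t,i_{tj}})_+}{\kappa},
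\end{equation}
where the water level $\Lambda_t$ makes the weights sum to one. The first term favors clients who are behind. The second spreads the weight, which averages out gradient noise.

\begin{algorithm}[ht]
\caption{\texttt{FedLevelWeight-server}}\label{alg}
\DontPrintSemicolon
\textbf{Input:} $w_0$, buffer size $b$, global step size $\eta_g$, parameters $\lambda,\kappa$\;
$x_0\leftarrow0$\;
\For{$t=0,\dots,T-1$}{
Collect $b$ updates $\Delta_{tj}$ from clients $i_{tj}$\;
Find $\Lambda_t$ with $\sum_j(\Lambda_t-x_{t,i_{tj}})_+=\kappa$\;
$\alpha_{tj}\leftarrow(\Lambda_t-x_{t,i_{tj}})_+/\kappa$ for $j\in[b]$\;
$w_{t+1}\leftarrow w_t+\eta_g\sum_j\alpha_{tj}\Delta_{tj}$\;
$x_{t+1}\leftarrow(x_t+\sum_j\alpha_{tj}\mathbf e_{i_{tj}}-u)/(1+\lambda)$\;
}
\end{algorithm}

Clients run ordinary local SGD. The ledger holds one number per client, in place of the moving average of staleness kept in \cite{ma}. The weights never depend on the contents of the updates.

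\begin{proposition}\label{prop:learn}
For i.i.d.\ buffers, Algorithm~\ref{alg} satisfies
\[
\limsup_{T\to\infty}\Big\|\frac1T\sum_{t<T}\E a_t-\pi^*\Big\|^2\le\lambda(\kappa+1).
\]
\end{proposition}

The proof is in Appendix~\ref{app:upper}. Together with Proposition~\ref{prop:gsp}, it shows that under proportional arrival no throttling coalition can raise the long-run influence of all its members by more than $2\sqrt{\lambda(\kappa+1)}$.

\section{Theoretical Results}

We state a guarantee for every schedule, a matching lower bound, and faster rates when the floor is zero. The proofs are in Appendices~\ref{app:upper}, \ref{app:lower} and~\ref{app:fast}.

\textbf{Notation.} Put
\[
A=\sum_{q<Q}\eta_\ell^{(q)},\qquad\eta=\eta_gA,\qquad\nu^2=\frac{\sigma_\ell^2}{A^2}\sum_{q<Q}(\eta_\ell^{(q)})^2 .
\]
For constant local steps, $\nu^2=\sigma_\ell^2/Q$. We keep four of the assumptions of \cite{ma}.

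\begin{assumption}\label{as:noise}
(Unbiased gradients) Each stochastic gradient uses a fresh sample, and $\E g_i(w)=\nabla F_i(w)$.
\end{assumption}
\begin{assumption}\label{as:var}
(Bounded variances) For all $i$ and $w$,
\[
\E\|g_i(w)-\nabla F_i(w)\|^2\le\sigma_\ell^2,\qquad\frac1n\sum_{k=1}^n\|\nabla F_k(w)-\nabla f(w)\|^2\le\sigma_g^2 .
\]
\end{assumption}
\begin{assumption}\label{as:smooth}
(Smoothness) Each $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:stale}
(Bounded staleness) $\tau_{tj}\le\tau$ for all $t$ and $j$.
\end{assumption}

We take $\sigma_g>0$. Let $\Gamma\ge\sigma_g$ be an upper bound on $\sigma_\ell+\|\nabla F_i(w)-\nabla f(w)\|$ for all $i$ and $w$. This is no further assumption, since $\Gamma=\sigma_\ell+\sqrt n\,\sigma_g$ always works.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:noise}--\ref{as:stale} hold on a fixed schedule. Suppose $\theta_1=L\eta/\lambda$ and $\theta_2=L(\eta\tau+A)$ are at most $1/10$. Then for all $T$ and $W$, Algorithm~\ref{alg} satisfies
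\[
(1-2\theta_1-3\theta_2)\sqrt{\Err}\ \le\ \sqrt{\frac{2D}{\eta T}+2L\eta\nu^2}+3\theta_2\Gamma+(\sigma_g+3\theta_1\Gamma)\sqrt{\chi_{W,T}^2+\lambda R_W},
\]
where $R_W=4W(1+\sqrt n\,\chi_{W,T})+n(\kappa+1)$.
\end{theorem}

The algorithm does not use $W$. Given $\delta>0$, take $\eta_g=1$, $\eta$ of order $T^{-1/2}$, and $\theta_1$ a small enough constant. Simultaneously for all $W$, this gives
\[
\Err\le(1+\delta)\,\sigma_g^2\chi_{W,T}^2+O(W/\sqrt T),
\]
where the hidden constant depends on $\delta,\kappa,n,\tau$ and the problem constants.

\begin{theorem}\label{thm:lower}
Fix $L$, $\sigma_g$, $Q$, any step sizes, and $\delta\in(0,1)$. The problems below are noise-free and satisfy Assumptions~\ref{as:noise}--\ref{as:smooth} and $\|\nabla F_i\|^2\le5n\sigma_g^2$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Fix a schedule satisfying Assumption~\ref{as:stale} and a deterministic normalized rule. The rule may use the whole schedule and all updates in the current and earlier buffers. There is a $W$ such that, for every multiple $T$ of $W$, some problem on $\mathbb R^2$ has
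\[
D\le\delta\eta T\qquad\text{and}\qquad\Err\ge\sigma_g^2\chi_{W,T}^2-\delta .
\]
\item For i.i.d.\ buffers there is one convex problem on $\mathbb R$, with $D=0$, on which every normalized rule almost surely has
\[
|f'(w_t)|^2\ge(1-\delta)\,\sigma_g^2\chi_*^2\qquad\text{for all large }t .
\]
The rule may be randomized and may know the problem. If its weights are a fixed function of the clients in the buffer, with mean influence $\pi$, then some such problem gives the bound with $n\|\pi-u\|^2$ in place of $\chi_*^2$.
\end{enumerate}
\end{theorem}

Say that a rule with given step sizes \emph{guarantees floor $\Phi$} on a schedule if there are $K$ and $T_0$ such that $\Err\le KD/T+\Phi$ for all $T\ge T_0$ and all problems satisfying Assumptions~\ref{as:noise}--\ref{as:smooth}. The main theorem of \cite{ma} has this form.

\begin{corollary}\label{cor:exact}
On every fixed schedule with bounded staleness, the infimum of the guaranteed floors, over all deterministic normalized rules and all step sizes, is exactly $\sigma_g^2\chi_*^2$. Algorithm~\ref{alg} with $\eta_g=\kappa=1$ and $\lambda=\sqrt{L\eta}$ approaches it as $\eta\to0$.
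\end{corollary}

\begin{theorem}\label{thm:fast}
Let Assumptions~\ref{as:noise}--\ref{as:stale} hold, with constant local steps and $\eta_g\ge1$. Consider any of the following cases.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The buffers are independent uniform $b$-subsets of $[n]$, with $b\ge2$. Put $\kappa=2$, $V^\circ=1/b$ and $H=25n/b$.
\item The buffers are i.i.d., and $\Pr[B_0\cap S\ne\emptyset]\ge|S|/n+\gamma$ for some $\gamma>0$ and all nonempty proper subsets $S$. Put $\kappa=b$ and $H=5nb/\gamma$. Let $V^\circ$ be the least value of $\E\|\beta\|^2$ over weights $\beta$, depending on the buffer, with $\E a_0(\beta)=u$.
\item The schedule is fixed, and some weights $\beta_t\in\mathcal S$ chosen with hindsight satisfy $\|\sum_{s<t}(a_s(\beta_s)-u)\|_1\le C$ for all $t\le T$. Put $\kappa=b(4C+1)$, $V^\circ=\frac1T\sum_{t<T}\|\beta_t\|^2$ and $H=2n^2\kappa$.
\end{enumerate}
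With $\lambda=10L\eta$ and $\eta$ given by \eqref{eq:eta}, Algorithm~\ref{alg} satisfies, up to an absolute constant,
\[
\Err\ \lesssim\ \sqrt{\frac{LD\sigma_\ell^2V^\circ}{QT}}+\Big(\frac{LD\Gamma(\tau+H)}{T}\Big)^{2/3}+\frac{LD(\tau+1)}{T}.
\]
\end{theorem}

Case (b) holds under proportional arrival whenever $b>b_*$. Case (a) is the sampling model of \cite{ma}, with independent rounds, and its leading term is $\sqrt{LD\sigma_\ell^2/(bQT)}$. No method using $bQT$ stochastic gradients can improve this term, even for identical clients. Indeed, for small $\epsilon$ and large dimension, any randomized algorithm needs $\Omega(LD\sigma_\ell^2\epsilon^{-4})$ stochastic gradients in the worst case to reach $\E\|\nabla f\|\le\epsilon$ \cite{arjevani}.

The bound stated in \cite{ma} has no noise term of first order in $\eta$. Its proof moves an expectation inside a squared norm and drops the sampling error. The lower bound just quoted shows that a noise term is needed. We use no step of that proof.

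\textbf{Unbounded staleness.} Suppose $\|\nabla F_i\|^2\le G$, as in \cite{ma}, and take $\Gamma\ge\sigma_\ell+2\sqrt G$. Then Theorems~\ref{thm:upper} and~\ref{thm:fast} need only $\frac1T\sum_{t<T}\E\max_j\tau_{tj}^2\le\tau^2$ in place of Assumption~\ref{as:stale}. This is shown after Lemma~\ref{lem:descent}. It covers exponential computation times, whose staleness has geometric tails.

\section{Numerical Example}

The experiments in \cite{ma} use ten clients with mean delay $1.5$, five with mean delay $10$, and $b=5$. We evaluate our formulas for proportional arrival at these speeds. The numbers are computed from the formulas, not from training runs. Each slot is slow with probability $3/43$, while the fair share of the slow group is $1/3$.

\begin{center}
\begin{tabular}{lccc}
\toprule
Rule & $b$ & Influence of the slow group & $n\|\pi-u\|^2$\\
\midrule
FedBuff & 5 & 0.070 & 0.313\\
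FedStaleWeight & 5 & 0.198 & 0.082\\
FedLevelWeight, $\lambda\to0$ & 5 & 0.303 & 0.004\\
FedLevelWeight, $\lambda\to0$ & 6 & $1/3$ & 0\\
\bottomrule
\end{tabular}
\end{center}

Multiplied by $\sigma_g^2$, the last column is a lower bound on the floor in the first two rows and the optimal floor in the last two. At $b=5$ the floor falls by a factor of about twenty relative to FedStaleWeight. Since $b_*\approx5.61$, one more slot removes it.

\section{Discussion}

For normalized aggregation, the constant term in the convergence bound is determined by the arrival schedule, and an online rule reaches its optimal value. Under proportional arrival this accuracy does not conflict with incentives, since the unique optimal allocation is group strategy-proof.

Water-filling can put all of a buffer's weight on one update, which is undesirable under secure aggregation. One can restrict the weights to any nonempty closed convex subset of $\mathcal S$, for example by capping them. Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower}(a) and Corollary~\ref{cor:exact} keep the same proofs if this subset replaces $\mathcal S$ in the minimization \eqref{eq:rule} and in the definition of $\chi(I)$.

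Some questions remain. Our lower bound for non-stationary schedules treats deterministic rules only. We do not claim that the lower-order terms in Theorem~\ref{thm:fast} are optimal. Finally, our incentive result concerns the choice of a speed, and does not cover clients who time individual updates after observing the buffer.

\appendix
\section*{Appendix}

\section{Proof of Convergence}\label{app:upper}

We first bound the optimization error in terms of the ledger, and then bound the ledger. Table~\ref{tab} lists the additional notation.

\begin{table}[ht]
\centering
\caption{Notation for the proofs}\label{tab}
\begin{tabular}{ll}
\toprule
Description & Symbol\\
\midrule
Size of the ledger & $X^2=\frac{n\lambda^2}{T}\sum_{t=1}^T\|x_t\|^2$\\[2pt]
Mean squared weight & $V=\frac1T\sum_{t<T}\|\alpha_t\|^2$\\[2pt]
Comparison weights and their influence & $\beta_t\in\mathcal S$, \ $c_t=a_t(\beta_t)$\\[2pt]
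Mean squared comparison weight & $V_\beta=\frac1T\sum_{t<T}\|\beta_t\|^2$\\[2pt]
Combination of client gradients & $J(w)z=\sum_iz_i\nabla F_i(w)$\\[2pt]
Relative local step size & $\omega_q=\eta_\ell^{(q)}/A$\\
\bottomrule
\end{tabular}
\end{table}

By induction from \eqref{eq:ledger}, the entries of $x_t$ sum to zero and $u+\lambda x_t$ is a probability vector. Rearranging \eqref{eq:ledger} gives the identity below, and the two bounds follow:
\begin{equation}\label{eq:facts}
a_t=u+\lambda x_{t+1}+(x_{t+1}-x_t),\qquad\lambda\|x_t\|_1\le2,\qquad\|x_{t+1}-x_t\|_1\le2 .
\end{equation}
If the entries of $z$ sum to zero, Assumptions~\ref{as:var} and~\ref{as:smooth} give
\begin{equation}\label{eq:J}
\|J(w)z\|\le\sigma_g\sqrt n\,\|z\|,\qquad\|(J(w)-J(w'))z\|\le L\|z\|_1\|w-w'\| .
\end{equation}

\begin{lemma}\label{lem:descent}
Under the hypotheses of Theorem~\ref{thm:upper},
\[
(1-2\theta_1-3\theta_2)\sqrt{\Err}\le\sqrt{\frac{2D}{\eta T}+2L\eta\nu^2V}+3\theta_2\Gamma+(\sigma_g+3\theta_1\Gamma)X .
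\]
For a random schedule, the same holds with $\E V$ and $\sqrt{\E X^2}$ in place of $V$ and $X$.
\end{lemma}

\begin{proof}
The second claim follows from the first by conditioning on the schedule and applying Minkowski's inequality. So fix the schedule, which makes $\alpha_t$ and $x_t$ deterministic. Write $|Z|=(\E\|Z\|^2)^{1/2}$ and $\rms(Z)=(\frac1T\sum_{t<T}|Z_t|^2)^{1/2}$. Let $N=\sqrt{\Err}$.

\emph{Staleness and local drift.} Put $G_t=\max_{j,q<Q}|g_{i_{tj}}(y_{tjq})|$ and $\delta_t=L\max_{j,q<Q}|y_{tjq}-w_t|$. Both are finite by induction. We have $|w_{t+1}-w_t|\le\eta G_t$ and
\[
G_t\le\Gamma+|\nabla f(w_t)|+\delta_t,\qquad\delta_t\le L\eta\sum_{s=(t-\tau)_+}^{t-1}G_s+LAG_t .
\]
Therefore $\rms(\delta)\le\theta_2\rms(G)\le\theta_2(\Gamma+N+\rms(\delta))$, and so
\begin{equation}\label{eq:delta}
\rms(\delta)\le2\theta_2(\Gamma+N).
\end{equation}

\emph{Noise.} Write \eqref{eq:update} as $w_{t+1}=w_t-\eta(J(w_t)a_t+r_t+\xi_t)$, where
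\begin{align*}
r_t&=\sum_{j,q}\alpha_{tj}\omega_q\big(\nabla F_{i_{tj}}(y_{tjq})-\nabla F_{i_{tj}}(w_t)\big),\\
\xi_t&=\sum_{j,q}\alpha_{tj}\omega_q\big(g_{i_{tj}}(y_{tjq})-\nabla F_{i_{tj}}(y_{tjq})\big).
\end{align*}
Then $|r_t|\le\delta_t$. Order the samples lexicographically by $(t,j,q)$. Each $y_{tjq}$ depends only on earlier samples, so the summands of $\xi_t$ are martingale differences. Hence $\E[\xi_t\mid w_t]=0$ and $|\xi_t|^2\le\nu^2\|\alpha_t\|^2$.

\emph{Virtual iterate.} In the spirit of perturbed iterate analysis \cite{mania}, let $\tilde w_t=w_t+\eta J(w_t)x_t$. Then $\tilde w_0=w_0$, and \eqref{eq:facts} gives
\[
\tilde w_{t+1}=\tilde w_t-\eta\big(\nabla f(\tilde w_t)+e_t+\xi_t\big),
\]
where
\[
e_t=\big(\nabla f(w_t)-\nabla f(\tilde w_t)\big)+\lambda J(w_t)x_{t+1}+r_t-\big(J(w_{t+1})-J(w_t)\big)x_{t+1}.
\]
By \eqref{eq:J}, the first two terms have $\rms$ at most $\theta_1\sigma_gX\le\theta_1\Gamma X$ and $\sigma_gX$, respectively. The last term has $|\cdot|$-norm at most
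\[
L\eta\|x_{t+1}\|_1G_t\le\theta_1\Gamma\lambda\sqrt n\,\|x_{t+1}\|+2\theta_1\big(|\nabla f(w_t)|+\delta_t\big).
\]
Altogether,
\begin{equation}\label{eq:e}
\rms(e)\le(\sigma_g+2\theta_1\Gamma)X+2\theta_1N+(1+2\theta_1)\rms(\delta).
\end{equation}

\emph{Descent.} Let $m_t=\nabla f(\tilde w_t)$, which is a function of $w_t$. Since $L\eta\le\theta_1\le1/2$, smoothness gives
\begin{align*}
\E f(\tilde w_{t+1})&\le\E f(\tilde w_t)-\eta\,\E\langle m_t,m_t+e_t\rangle+L\eta^2|m_t+e_t|^2+L\eta^2|\xi_t|^2\\
&\le\E f(\tilde w_t)-\frac\eta2|m_t|^2+\frac\eta2|e_t|^2+L\eta^2\nu^2\|\alpha_t\|^2 .
\end{align*}
The second line uses $2\langle m,m+e\rangle=\|m\|^2+\|m+e\|^2-\|e\|^2$. Summing over $t$,
\[
\rms(m)\le\sqrt{\frac{2D}{\eta T}+2L\eta\nu^2V}+\rms(e).
\]
Finally, $N\le\rms(m)+\theta_1\Gamma X$. Insert \eqref{eq:e} and \eqref{eq:delta}, and use $2(1+2\theta_1)\le3$.
\end{proof}

Assumption~\ref{as:stale} and the condition on $\theta_2$ were used only for \eqref{eq:delta}. If $\|\nabla F_i\|^2\le G$ and $\Gamma\ge\sigma_\ell+2\sqrt G$, then $G_t\le\Gamma$, so $\delta_t\le L(\eta\max_j\tau_{tj}+A)\Gamma$. A mean-square bound $\tau^2$ on the staleness then gives $\rms(\delta)\le\theta_2\Gamma$, in root mean square over the schedule if it is random. This replaces \eqref{eq:delta} and proves the claim on unbounded staleness.

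\begin{lemma}\label{lem:regret}
For any comparison weights, Algorithm~\ref{alg} satisfies
\[
\frac{2X^2}{n\lambda}+\kappa V\le\frac2T\sum_{t<T}\langle x_t,c_t\rangle+\kappa V_\beta+\frac1T\sum_{t<T}\|a_t\|^2 .
\]
\end{lemma}

\begin{proof}
We have $\langle x_t,u\rangle=0$ and $\|a_t-u\|\le\|a_t\|$. Squaring \eqref{eq:ledger} therefore gives
\[
(1+2\lambda)\|x_{t+1}\|^2\le\|x_t\|^2+2\langle x_t,a_t\rangle+\|a_t\|^2 .
\]
By \eqref{eq:rule}, $2\langle x_t,a_t\rangle+\kappa\|\alpha_t\|^2\le2\langle x_t,c_t\rangle+\kappa\|\beta_t\|^2$. Add the two inequalities and sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\chi=\chi_{W,T}$. On each block $I$, choose weights $\beta_t$ that attain $\chi(I)$. For $t\in I$, let $u+d_t$ be the average of $c_s$ over $I$. Then $\sqrt n\|d_t\|=\chi(I)$.

Put $z_t=\sum_{s<t}(c_s-u-d_s)$. It vanishes at every block boundary, including $0$ and $T$. For $t\in I$, the $i$th entry of $z_{t+1}$ is a difference of two numbers in $[0,W(u+d_t)_i]$. Hence $\|z_{t+1}\|_\infty\le W(1+\sqrt n\chi(I))/n$. Summation by parts, \eqref{eq:facts} and Cauchy--Schwarz give
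\[
\frac1T\sum_{t<T}\langle x_t,c_t\rangle=\frac1T\sum_{t<T}\Big(\langle x_t,d_t\rangle+\langle x_t-x_{t+1},z_{t+1}\rangle\Big)\le\frac{X\chi}{n\lambda}+\frac{2W(1+\sqrt n\chi)}{n}.
\]
Since $V_\beta\le1$ and $\|a_t\|\le1$, Lemma~\ref{lem:regret} yields $2X^2\le2X\chi+\lambda R_W$. Thus $X^2\le\chi^2+\lambda R_W$. Insert this and $V\le1$ in Lemma~\ref{lem:descent}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Choose $\beta_t$ as a function of buffer $t$ with $\E c_t=\pi^*$. The ledger $x_t$ is independent of that buffer, so $\E\langle x_t,c_t\rangle=\E\langle x_t,\pi^*-u\rangle$. As above, Lemma~\ref{lem:regret} gives $\E X^2\le n\|\pi^*-u\|^2+n\lambda(\kappa+1)$.

Let $\bar\pi=\frac1T\sum_{t<T}\E a_t$, which lies in $\mathcal P$. Summing the identity in \eqref{eq:facts} gives $\sqrt n\|\bar\pi-u\|\le\sqrt{\E X^2}+2\sqrt n/(\lambda T)$. The claim follows from the projection inequality $\|\bar\pi-\pi^*\|^2\le\|\bar\pi-u\|^2-\|\pi^*-u\|^2$.
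\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

Throughout, $w_0=0$, $R=\sqrt n\,\sigma_g$, and $\mathrm{clip}_M$ is the projection onto $[-M,M]$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We use two coordinates, $w=(s,v)$. Every client pushes $s$ forward, so $s$ serves as a clock. The clock selects, for each block, the disagreement along $v$ that the weights in that block are least able to cancel.

We choose a small $\epsilon\in(0,\sigma_g/2)$, then a small curvature $\mu$, then a large width $\rho$, and last a large $W$. None of them depends on $T$. Put $\sigma=\sigma_g-\epsilon$ and $r=2R(\eta(\tau+1)+A)$. Fix $\mu\in(0,L/4]$ with $\mu r\le\min\{\epsilon,R/3\}$.

\emph{Directions.} Let $I_k=[kW,(k+1)W)$ for $0\le k<T/W$. The achievable average influences on $I_k$ form a convex set. Let $u+d^k$ be its nearest point to $u$. Put $h^k=\sigma\sqrt n\,d^k/\|d^k\|$, with $h^k=0$ if $d^k=0$, and put $h^{-1}=0$. The entries of $h^k$ sum to zero. By the optimality condition for a projection, every choice of weights satisfies
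\begin{equation}\label{eq:push}
\frac1W\sum_{t\in I_k}\langle h^k,a_t\rangle\ge\langle h^k,d^k\rangle=\sigma\chi(I_k).
\end{equation}

\emph{Losses.} Define three functions that vanish at $0$ through their derivatives:
\begin{itemize}[leftmargin=1em]
\item $\phi'(v)=\mathrm{clip}_R(\mu v)$.
\item $\psi'(v)$ is $1$ for $|v|\le2R/\mu$, is $0$ for $|v|\ge3R/\mu$, and is linear in between.
\item $\Psi'(s)$ is $1$ for $s\le\bar s:=2\epsilon(\eta T+A)$, is $0$ for $s\ge\bar s+\rho$, and is linear in between.
\end{itemize}
Fix a nondecreasing $C^2$ function $\zeta$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For switching points $z_k$ with $z_{k+1}\ge z_k+\rho$, to be chosen below, let
\[
h(s)=\sum_k(h^k-h^{k-1})\,\zeta\Big(\frac{s-z_k}{\rho}\Big),\qquad F_i(s,v)=-\epsilon\Psi(s)+\phi(v)-h_i(s)\psi(v).
\]
Each $h(s)$ is a convex combination of two consecutive vectors $h^k$. Hence $\|h(s)\|\le\sigma\sqrt n\le R$ and $f=-\epsilon\Psi+\phi$.

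We have $|\psi|\le3R/\mu$, $\|h'\|=O(R/\rho)$ and $\|h''\|=O(R/\rho^2)$. Almost everywhere $|\partial_{vv}F_i|\le2\mu\le L/2$, and the other second derivatives tend to zero uniformly as $\rho\to\infty$. Fix $\rho$ so large that each $\nabla F_i$ is $L$-Lipschitz and $\|h'(s)\|\,|\psi(v)|\le\epsilon/2$ everywhere. Then
\[
\frac1n\sum_i\|\nabla F_i-\nabla f\|^2\le\sigma^2+\frac{\epsilon^2}{4}\le\sigma_g^2,\qquad|\partial_sF_i|\le2\epsilon\le R,\qquad|\partial_vF_i|\le2R .
\]
So the assumptions and the gradient bound hold. Also $D\le\epsilon(\bar s+\rho)\le3\epsilon^2\eta T$ once $W$ is large, because $T\ge W$.

\emph{The clock.} Write $w_t=(s_t,v_t)$, and call the points $y_{tjq}$ the queries of buffer $t$. Since $|\partial_sF_i|\le2\epsilon$, all queries before step $T$ have $s\le\bar s$. There $-\partial_sF_i\in[\epsilon/2,2\epsilon]$. Thus $s_{t+1}-s_t\ge\eta\epsilon/2$, and the queries of buffer $t$ have
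\[
s\in[s_{(t-\tau)_+},\ s_t+2\epsilon A].
\]

Define the switching points recursively. Run the rule on the problem that contains only the summands of $h$ with index below $k$, and set $z_k=s_{kW}+2\epsilon A$. The later summands do not change any gradient on $\{s\le z_k\}$, and this region contains all queries of the buffers before $kW$. Since the rule is deterministic, its run up to $w_{kW}$ is the same on the final problem.

Let $t_*=\tau+\lceil2(\rho+2\epsilon A)/(\eta\epsilon)\rceil$ and take $W>t_*$. Then $z_{k+1}\ge z_k+\rho$, as required. If $t\in I_k$ and $t\ge kW+t_*$, all queries of buffer $t$ have $s\in[z_k+\rho,\ s_{(k+1)W}+2\epsilon A]$. On this interval $h(s)=h^k$.

\emph{The second coordinate.} Since $|\partial_vF_i|\le2R$, both $v_{t+1}$ and the $v$-coordinates of the queries of buffer $t$ lie within $r$ of $v_t$. If $v_t\ge R/\mu+r$, every such query has $\phi'=R$ and hence $\partial_vF_i\ge0$, so $v_{t+1}\le v_t$. The symmetric statement holds for negative $v_t$. By induction $|v_t|\le R/\mu+2r$. So every query has $|v|\le R/\mu+3r\le2R/\mu$, where $\psi'=1$. For $t\in I_k$ it follows that
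\[
\frac{v_{t+1}-v_t}{\eta}\ \ge\ \langle h^k,a_t\rangle-\phi'(v_t)-\mu r-2R\cdot\mathbf 1\{t<kW+t_*\}.
\]
Average over $I_k$ and use \eqref{eq:push}. For large $W$,
\[
\frac1W\sum_{t\in I_k}\phi'(v_t)\ \ge\ \sigma\chi(I_k)-\epsilon-\frac{2Rt_*}{W}-\frac{4R}{\mu\eta W}\ \ge\ \sigma\chi(I_k)-2\epsilon .
\]
Now $\phi'(v_t)=\partial_vf(w_t)$ and $\chi(I_k)\le\sqrt n$. Jensen's inequality on each block gives $\Err\ge\sigma^2\chi_{W,T}^2-4\epsilon R$. For $\epsilon$ small enough in terms of $\delta$, $n$ and $\sigma_g$, both claimed inequalities follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We may assume $\chi_*>0$. Put $h=R(\pi^*-u)/\|\pi^*-u\|$ and $M=\sqrt{1-\delta}\,\sigma_g\chi_*$. Let $f'(w)=\mathrm{clip}_M(Lw)$ and $F_i(w)=f(w)-h_iw$. These losses are convex and satisfy the assumptions. Also $|F_i'|\le2R$ and $D=0$.

Whatever the weights and the staleness,
\[
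w_{t+1}-w_t\ \ge\ \eta\big(\langle h,a_t\rangle-M\big)\ \ge\ \eta\Big(\min_{i\in B_t}h_i-M\Big).
\]
By the definition of $\mathcal P$, the optimality of $\pi^*$ and \eqref{eq:iid},
\[
\E\min_{i\in B_t}h_i=\min_{\pi\in\mathcal P}\langle h,\pi\rangle=\langle h,\pi^*\rangle=\sigma_g\chi_*>M .
\]
The strong law of large numbers gives $w_t\to\infty$, so $f'(w_t)=M$ for all large $t$.

For the last claim, repeat the construction with $\pi$ in place of $\pi^*$ and $\sqrt n\|\pi-u\|$ in place of $\chi_*$. Then apply the strong law to the i.i.d.\ variables $\langle h,a_t\rangle$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For the upper bound, take $\Gamma=\sigma_\ell+\sqrt n\sigma_g$ and fix $W$. As $\eta\to0$, the quantities $\theta_1$, $\theta_2$, $L\eta\nu^2$ and $\lambda R_W$ tend to zero uniformly in $T$. Square Theorem~\ref{thm:upper}, and separate the term in $D$ by $(x+y)^2\le(1+1/\delta)x^2+(1+\delta)y^2$. Every number above $\sigma_g^2\limsup_T\chi_{W,T}^2$ is then a guaranteed floor for small enough $\eta$. Take the infimum over $W$.

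Conversely, suppose a rule guarantees floor $\Phi$ with constant $K$. By Theorem~\ref{thm:lower}(a), for each $\delta$ there is a $W$ such that $\sigma_g^2\chi_{W,T}^2-\delta\le K\delta\eta+\Phi$ for all large multiples $T$ of $W$. An incomplete block changes $\chi_{W,T}^2$ by at most $nW/T$, so the upper limit along these $T$ is at least $\chi_*^2$. Let $\delta\to0$.
\end{proof}

\section{Proof of the Fast Rates}\label{app:fast}

We show below that in each case of Theorem~\ref{thm:fast},
\begin{equation}\label{eq:goal}
\E V\le2V^\circ\qquad\text{and}\qquad\E X^2\le\lambda^2H^2 .
\end{equation}
This suffices. Choose
\begin{equation}\label{eq:eta}
\eta=\min\bigg\{\frac1{10L(\tau+1)},\ \sqrt{\frac{DQ}{L\sigma_\ell^2V^\circ T}},\ \Big(\frac{D}{L^2\Gamma^2(\tau+H)^2T}\Big)^{1/3}\bigg\},
\end{equation}
where $D$ may be any positive upper bound on the initial gap, and the middle entry is omitted if $\sigma_\ell=0$. Since $A\le\eta$, we have $\lambda\le1$, $\theta_1=1/10$ and $\theta_2\le L\eta(\tau+1)\le1/10$. As $H\ge1$, Lemma~\ref{lem:descent} and \eqref{eq:goal} give
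\[
\Err\lesssim\frac D{\eta T}+\frac{L\eta\sigma_\ell^2V^\circ}{Q}+L^2\eta^2\Gamma^2(\tau+H)^2 ,
\]
and \eqref{eq:eta} yields the stated rate.

We use three elementary facts. First, $V^\circ\ge1/b$. Second, since each weight is at most one, \eqref{eq:rule} implies
\begin{equation}\label{eq:level}
a_{t,i}>0\quad\Longrightarrow\quad x_{t,i}<\Lambda_t\le\min_{k\in B_t}x_{t,k}+\kappa .
\end{equation}
Third, let $\Omega(x)=\frac13\sum_i|x_i|^3$ and $\varphi(s)=s|s|$. The function $\Omega$ is convex, $\Omega(x_{t+1})\le\Omega(x_t+a_t-u)$, and Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\Omega(x+d)\le\Omega(x)+\sum_i\varphi(x_i)d_i+\sum_i(|x_i|+|d_i|)d_i^2 .
\end{equation}

\textbf{Case (a).} Compare with $\beta_{tj}=1/b$. Then $\E\langle x_t,c_t\rangle=0$. The clients in a buffer are distinct, so $\|a_t\|=\|\alpha_t\|$. Lemma~\ref{lem:regret} gives $2\E V\le2/b+\E V$, that is, $\E V\le2/b$.

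Now condition on $x=x_t$ and drop the index $t$. Let $m=\|x\|/\sqrt n$ and $z=x+a-u$. By convexity,
\begin{equation}\label{eq:convex}
\Omega(z)\le\Omega(x+c-u)+\sum_{i\in B}\varphi(z_i)(a_i-1/b).
\end{equation}
Each $c_i-1/n$ has mean zero, absolute value at most $1/b$, and second moment at most $1/(nb)$. By \eqref{eq:taylor}, the first term on the right has expectation at most $\Omega(x)+m/b+1/b^2$.

Put $l=\Lambda-1/n-1/b$. Since $\kappa=2$, rule \eqref{eq:rule} gives $a_i-1/b=\max\{l-z_i,-1/b\}$ for $i\in B$. These numbers sum to zero, so we may replace $\varphi(z_i)$ by $\varphi(z_i)-\varphi(l)$ in \eqref{eq:convex}. The two factors in each summand then have opposite signs. Let $d_i=|z_i-l|$. Using $|\varphi(z_i)-\varphi(l)|\ge d_i^2/2$, the sum is at most
\[
-\frac12\sum_{i\in B}d_i^2\min\{d_i,1/b\}\ \le\ -\frac1{2b}\sum_{i\in B}d_i^2+\frac1{2b^2}.
\]
On $B$, $z_i$ is an increasing function of $x_i$ with slope at least $1/2$. Hence
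\[
\frac1b\sum_{i\in B}d_i^2\ \ge\ \frac1{2b^2}\sum_{i,k\in B}(z_i-z_k)^2\ \ge\ \frac1{8b^2}\sum_{i,k\in B}(x_i-x_k)^2 .
\]
The right side has expectation $\frac{b(b-1)}{8b^2}\cdot\frac{2\|x\|^2}{n-1}\ge m^2/8$. Altogether,
\[
\E[\Omega(x_{t+1})\mid x_t]-\Omega(x_t)\le-\frac{m^2}{16}+\frac mb+\frac3{2b^2}\le-\frac{m^2}{32}+\frac{19}{2b^2}.
\]
Summing over $t=0,\dots,T$ gives $\sum_{t=1}^T\E\|x_t\|^2\le304\,n(T+1)/b^2$. Thus $\E X^2\le(25n\lambda/b)^2$.

\textbf{Case (b).} For $h\in\mathbb R^n$, let $S_s=\{i:h_i\le s\}$. The hypothesis gives
\begin{equation}\label{eq:hall}
\E\min_{i\in B_0}h_i-\langle h,u\rangle=\int_{\min h}^{\max h}\Big(\frac{|S_s|}{n}-\Pr[B_0\cap S_s\ne\emptyset]\Big)ds\le-\gamma(\max h-\min h).
\end{equation}
So no hyperplane strictly separates $u$ from $\mathcal P$. Hence $u\in\mathcal P$, and $V^\circ$ is well defined. Compare with the weights that attain $V^\circ$. Then $\E\langle x_t,c_t\rangle=0$, and Lemma~\ref{lem:regret} gives $\E V\le V^\circ+1/b\le2V^\circ$.

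Let $m_t=\|x_t\|_\infty$. By \eqref{eq:level},
\[
\sum_i\varphi(x_{t,i})\,a_{t,i}\le\min_{i\in B_t}\varphi(x_{t,i})+2\kappa m_t .
\]
Apply \eqref{eq:hall} to $h_i=\varphi(x_{t,i})$. Here $\max h-\min h\ge m_t^2$, because the entries of $x_t$ sum to zero. With \eqref{eq:taylor} and $\|a_t-u\|\le1$, we obtain
\[
\E[\Omega(x_{t+1})\mid x_t]-\Omega(x_t)\le-\gamma m_t^2+(2\kappa+1)m_t+1 .
\]
Put $\bar m^2=\frac1T\sum_{t=1}^T\E m_t^2$. Summing over $t=0,\dots,T$ gives $\gamma\bar m^2\le(2\kappa+1)\bar m+2$. Since $\gamma\le1$, this implies $\bar m\le(2\kappa+3)/\gamma\le5b/\gamma$. Finally, $\E X^2\le n^2\lambda^2\bar m^2\le\lambda^2H^2$.

\textbf{Case (c).} Let $z_t=\sum_{s<t}(c_s-u)$. Its entries sum to zero, so $|z_t(S)|\le C/2$ for every set $S$. By summation by parts and \eqref{eq:facts},
\[
\sum_{t<T}\langle x_t,c_t\rangle=\sum_{t<T}\langle x_{t+1}-x_t,\ z_T-z_{t+1}\rangle\le2CT .
\]
Lemma~\ref{lem:regret} gives $V\le V^\circ+(4C+1)/\kappa\le2V^\circ$.

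Let $M_k$ be the largest value of $x_t(S)$ over $t\le T$ and $|S|=k$. Then $M_0=M_n=0$. Fix $0<k<n$ and a pair $(t,S)$ that attains $M_k$. Call $S$ \emph{separated} at time $r$ if $x_{r,i}\ge x_{r,j}+\kappa$ for all $i\in S$ and $j\notin S$. At such a time $x_r(S)\ge0$. Moreover, by \eqref{eq:level}, $S$ then receives weight only if $B_r\subseteq S$. Hence $a_r(S)\le c_r(S)$.

Let $s\le t$ be the last time at which $S$ is not separated. It exists because $x_0=0$. For $s\le r<t$ we have $x_{r+1}(S)\ge0$, so \eqref{eq:ledger} gives $x_{r+1}(S)\le x_r(S)+a_r(S)-u(S)$. Summing over $r$,
\[
M_k=x_t(S)\le x_s(S)+1+z_t(S)-z_s(S)\le x_s(S)+1+C .
\]
Choose $i\in S$ and $j\notin S$ with $x_{s,i}-x_{s,j}<\kappa$. Then
\[
2x_s(S)=x_s(S\setminus\{i\})+x_s(S\cup\{j\})+x_{s,i}-x_{s,j}\le M_{k-1}+M_{k+1}+\kappa .
\]
Since $1+C\le\kappa$, we get $2M_k\le M_{k-1}+M_{k+1}+4\kappa$. So $M_k-2\kappa k(n-k)$ is convex in $k$ and vanishes at both ends. It is therefore nonpositive. Hence $\|x_t\|_\infty\le\max\{M_1,M_{n-1}\}\le2\kappa n$ for all $t\le T$, and $X\le2n^2\kappa\lambda$.

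This proves \eqref{eq:goal} in all three cases, and with it Theorem~\ref{thm:fast}. \qed

\end{document}
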